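# An Obstruction to Half-Quadratic Algorithms for ℓ_p-ℓ_q Problems with p < 2 < q

Claude

*Autonomous unpublished manuscript*

**Abstract**

The half-quadratic algorithm treats ℓ_p-ℓ_q problems with $p,q\le 2$ by a sequence of weighted least squares problems, and a dual version treats exponents above 2. We ask whether some weight update handles the mixed case $p<2<q$. We consider all continuous, monotone, scale-invariant rules that update each weight from its old value and its own residual, and that move it closer to the half-quadratic weight on a logarithmic scale. For every $0<p<2<q$, every pair of such rules and every fixed smoothing, we prove that there are a problem and starting weights for which the iterates cycle. For the unsmoothed problem with $1<p,q<\infty$, a globally convergent pair of such rules exists if and only if $(p-2)(q-2)\ge0$. For $1<p<2<q$, one adaptive step size shared by all rows restores global linear convergence on the unsmoothed problem.

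**Key words.** Half-quadratic, Iteratively reweighted least squares, ℓ_p-ℓ_q minimization, Global convergence, Periodic orbit

## 1 Introduction

The subject of this paper is the problem

$$\min_u\ \Phi(u):=\frac1p\|\Psi u\|_p^p+\frac1q\|Au-f\|_q^q,\qquad \ker\Psi\cap\ker A=\{0\}, \tag{1}$$

where the regularization parameter has been absorbed into $\Psi$. Chan and Liang [3] proposed a half-quadratic algorithm (HQA) for $0<p,q\le2$. It gives a row with residual $x$ and exponent $\ell\in\{p,q\}$ a smoothed version of the weight $|x|^{\ell-2}$, solves the weighted least squares problem, and repeats. Following Chan and Mulet [4], they proved that for $1\le p,q\le2$ the iterates converge from any start to the minimizer of the smoothed objective. The same iteration is known as iteratively reweighted least squares and as the Kačanov method [6].

For exponents above 2 this weight can lead to divergence [1, 11]. When there is only one exponent, a different rule is available. Rice and Usow [12] replace the weight $w$ by $(w|x|)^{(\ell-2)/(\ell-1)}$, up to normalization. This is the half-quadratic step for the dual problem. Balci, Diening and Storn [2] and Storn [14] proved convergence of relaxed dual schemes for all exponents above 2. Other convergent methods use information beyond a single row, such as a line search [1], global thresholds [7], or a damping factor fitted to the problem [9].

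The two exponents in (1) raise a further question. An edge-preserving regularizer calls for $p<2$, whereas bounded noise calls for a large $q$ [5]. The primal descent argument then fails on the second term of (1), and the dual argument fails on the first. *Can the two terms be given weight rules, possibly different and heavily damped, that converge on every problem from every start?*

We show that they cannot, within the class of admissible rules defined in §2. This class contains the primal and dual rules, as well as their damped and clipped versions. For any two admissible rules with $0<p<2<q$, and any fixed smoothing, there are a problem and starting weights that produce a cycle (Theorem 3.6). For $1<p,q<\infty$ and no smoothing, the condition $(p-2)(q-2)\ge0$ is necessary and sufficient for a globally convergent admissible pair to exist (Corollary 3.7). The rules are fixed before the problem is chosen, so they cannot depend on its size. To our knowledge, earlier non-convergence results for reweighting concern particular update formulas.

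The proof assembles a cycle from the trajectories of single rows. If this were impossible, a separating functional would give a harmonic function that violates the minimum principle. The use of cyclic symmetry to reduce the search for cycles to a convex problem follows work of Goujaud, Taylor and Dieuleveut [8] on the heavy-ball method. The separating functionals are analogous to the stability multipliers of Zames and Falb [17].

In §2 we define the rules and put them in a normal form. In §3 we prove the convergence and non-convergence theorems. In §4 we give an explicit cycle and a convergent algorithm with a shared step size. We conclude in §5.

## 2 The Reweighting Approach for ℓ_p-ℓ_q Problems

Let $K$ be the matrix with $m$ rows obtained by stacking $\Psi$ and $A$. Put $d=(0,f)$ and $x=Ku-d$, and let $\ell_i\in\{p,q\}$ be the exponent of row $i$. For positive weights $w$, let $u(w)$ be the minimizer of $\sum_i w_ix_i^2$. It is characterized by

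$$K^\top y=0,\qquad y_i:=w_ix_i. \tag{2}$$

If $p,q>1$, then (1) has a unique minimizer $u^*$. Its residual $x^*$ satisfies $K^\top y^*=0$, where $y_i^*=\operatorname{sign}(x_i^*)|x_i^*|^{\ell_i-1}$.

### 2.1 Admissible Rules

An *admissible rule* for an exponent $\ell\ne2$ is a function $U:(0,\infty)^2\to(0,\infty)$ with the following properties.

- **(R1)** $U(w,x)$ is continuous, and is monotone in $x$.
- **(R2)** $U(s^{\ell-2}w,sx)=s^{\ell-2}U(w,x)$ for all $s>0$.
- **(R3)** If $w\ne x^{\ell-2}$, then $\left|\log\dfrac{U(w,x)}{x^{\ell-2}}\right|<\left|\log\dfrac{w}{x^{\ell-2}}\right|$.

By continuity, $U(x^{\ell-2},x)=x^{\ell-2}$. Rows with exponent 2 always have weight 1.

Write $|x|_\epsilon=\sqrt{x^2+\epsilon}$, as in [3]. Given rules $U_p,U_q$, smoothing parameters $\beta,\gamma\ge0$ and starting weights $w^0>0$, we study the iteration

$$u^k=u(w^k),\qquad w_i^{k+1}=\begin{cases}U_p(w_i^k,|x_i^k|_\beta)&\text{on the rows of }\Psi,\\ U_q(w_i^k,|x_i^k|_\gamma)&\text{on the rows of }A.\end{cases} \tag{3}$$

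If the second argument is zero, we use the limit $U(w,0+)$, provided that it is positive and finite.

**Remarks**

(a) The rules $w^{1-\theta}x^{\theta(\ell-2)}$ with $0<\theta<2$ are admissible. The HQA is $\theta=1$, and the dual rule for $\ell>2$ is $\theta=1/(\ell-1)$.

(b) Weighted power means of $w$ and $x^{\ell-2}$ are admissible, however small the positive share of $x^{\ell-2}$ is. An admissible rule remains admissible after clipping to $[w/s,sw]$, for any $s>1$.

### 2.2 A Normal Form

We describe each weight by a *level* $a>0$, and we exchange the primal and dual variables on rows with exponent above 2:

$$\begin{aligned}\ell<2:&\quad r=\ell, & w&=a^{r-2}, & (z,\zeta)&=(x,y);\\ \ell>2:&\quad r=\ell/(\ell-1), & w&=a^{2-r}, & (z,\zeta)&=(y,x).\end{aligned} \tag{4}$$

In both cases $0<r<2$. With $t=z/a$ we have $z=at$ and $\zeta=a^{r-1}t$.

**Lemma 2.1** *For an admissible rule, the update $w\mapsto U(w,|x|)$ has the form $a\mapsto a\,g(|t|)$. The function $g$ is continuous and nondecreasing, $g(1)=1$, and there is $\rho\ge2$ with $\rho(r-1)\le2$ such that*

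$$0<\frac{\log g(t)}{\log t}<\rho\qquad(t>0,\ t\ne1). \tag{5}$$

**Proof:** In both cases of (4), $|x|^{\ell-2}/w=|t|^{\ell-2}$. Hence (R2) gives $U(w,|x|)=wU(1,|t|)$. By (R3), $U(1,t)=t^{\theta(t)(\ell-2)}$ with $0<\theta(t)<2$. If $\ell<2$, then $g(t)=t^{\theta(t)}$ and we take $\rho=2$. If $\ell>2$, then $g(t)=t^{\theta(t)/(r-1)}$ and we take $\rho=2/(r-1)$. Finally, $g$ is continuous and monotone by (R1), and (5) fixes the direction. □

The next lemma converts convergence of weights into convergence of iterates. We use a theorem of Stewart [13] and Todd [16]: for each subspace $L$ of a Euclidean space there is $\chi$ such that, for all positive diagonal weights and all $v$, the point of $v+L$ with least weighted norm has Euclidean norm at most $\chi\|v\|$.

**Lemma 2.2** *Let $p,q>1$ and $S=\{i:x_i^*\ne0\}$. Put $w_i^*=|x_i^*|^{\ell_i-2}$ for $i\in S$. There is a constant $C$ such that*

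$$\|u(w)-u^*\|\le C\|w_S-w_S^*\|$$

*for all $w>0$ with $w_i\ge w_i^*/2$ on $S$.*

**Proof:** Put $v=x-x^*\in\operatorname{range}K$. Since $\langle y-y^*,v\rangle=0$,

$$\sum_i w_iv_i^2=-\sum_{i\in S}(w_i-w_i^*)x_i^*v_i .$$

Thus $\|v_S\|\le C\|w_S-w^*_S\|$. Choose $v'\in\operatorname{range}K$ with $v'_S=v_S$ and $\|v'\|\le C\|v_S\|$. Let $L$ consist of the vectors in $\operatorname{range}K$ that vanish on $S$. Outside $S$ we have $x=v$, so $v_{S^c}$ is the point of least weighted norm in $(v'+L)_{S^c}$. The cited theorem gives $\|v_{S^c}\|\le\chi\|v'\|$. The result follows because $K$ is injective. □

## 3 Convergence Analysis

### 3.1 Convergence for (p − 2)(q − 2) ≥ 0

We use the rule $g(t)=(1+t)/2$, that is,

$$a_i^{k+1}=\tfrac12\big(a_i^k+|z_i^k|\big). \tag{6}$$

It is admissible, and it is defined at zero residuals. Averaging of this kind was studied for ℓ_1 problems in [15].

**Theorem 3.1** *Let $1<p,q<\infty$, $(p-2)(q-2)\ge0$ and $\beta=\gamma=0$. With the rule (6), $u^k\to u^*$ for every problem (1) and all positive starting weights.*

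**Proof:** On rows with exponent 2, set $r=2$ and $z=\zeta=x=y$. Statements about $a$ and $t$ below refer to the other rows.

If $p,q\le2$, let $Z=\operatorname{range}K-d$ and $d'=0$. Otherwise let $Z=\ker K^\top$ and $d'=d$. By (2) and the optimality condition for $u^*$, the vectors $z^*$ and $z^k$ minimize over $Z$ the functions $J$ and $\mathcal L(\cdot,a^k)$, respectively, where

$$J(z)=\sum_i\frac{|z_i|^{r_i}}{r_i}+\langle d',z\rangle,\qquad \mathcal L(z,a)=\sum_i\Big[\frac{a_i^{r_i-2}z_i^2}{2}+\Big(\frac1{r_i}-\frac12\Big)a_i^{r_i}\Big]+\langle d',z\rangle .$$

This is the half-quadratic representation of [3, Lemma 2.1]. The derivative of a bracket with respect to its level is $(1-r/2)a^{r-3}(a^2-z^2)$. Hence the bracket is at least $|z|^r/r$, and it decreases when $a$ moves toward $|z|$. For $\mathcal L_k=\mathcal L(z^k,a^k)$ we obtain

$$\mathcal L_k\ge J(z^k),\qquad \mathcal L_k-\mathcal L_{k+1}\ge\sum_i(a_i^k)^{r_i}\delta_i(|t_i^k|), \tag{7}$$

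where each $\delta_i$ is continuous on $[0,\infty)$ and positive except at 1. Since $J$ is coercive, $z^k$ is bounded. By (6), so is $a^k$.

If $\max_i|t_i^k|>2^{m+1}$, then $\prod_i a_i$ at least doubles at step $k$. This cannot happen for all large $k$. We can therefore choose a subsequence along which $(a^k,t^k,z^k,\zeta^k)$ converges, say to $(\bar a,\bar t,\bar z,\bar\zeta)$.

By (7), each row has $\bar a_i=0$ or $|\bar t_i|=1$. In either case $\bar\zeta_i=\operatorname{sign}(\bar z_i)|\bar z_i|^{r_i-1}$, and the bracket tends to $|\bar z_i|^{r_i}/r_i$. As $\zeta^k+d'$ is orthogonal to $Z-Z$, we conclude that $\bar z=z^*$. By monotonicity, the whole sequence $\mathcal L_k$ tends to $J(z^*)$.

It follows that $z^k\to z^*$ and $\mathcal L_k-J(z^k)\to0$. The latter forces $a_i^k\to|z_i^*|$ whenever $z_i^*\ne0$. Lemma 2.2 completes the proof. □

### 3.2 Cycles for p < 2 < q

Fix $0<p<2<q<\infty$ and admissible rules $U_p,U_q$. We first consider a single row and prescribe its residuals freely.

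A *path* of a rule is a finite sequence of steps $(a_k,t_k)$ with $a_k>0$, $t_k\neq0$ and $a_{k+1}=a_kg(|t_k|)$. A *$P$-orbit* is such a sequence indexed by $\mathbb Z_P$. Put

$$b_k=a_k^{1-r/2},\qquad e_k=a_k^{r/2}t_k,\qquad\text{so that}\qquad z_k=b_ke_k,\quad\zeta_k=e_k/b_k .$$

We call $\sum_ke_k^2$ the *energy*. We may change the sign of any $t_k$, or multiply all levels by a positive constant, and still have a path or an orbit.

For a $P$-orbit, define

$$R(j)=\sum_{k\in\mathbb Z_P}y_kx_{k+j},\qquad D=\big(R(j)-R(0)\big)_{j=1}^{P-1}.$$

Multiplying the levels by $s$ multiplies $D$ by $s^r$. Let $\mathcal C_P$ be the convex cone generated by the vectors $D$ of all $P$-orbits of both rules.

**Lemma 3.2** *Suppose that $\mathcal C_P=\mathbb R^{P-1}$ for some $P\ge2$, and let $\beta,\gamma\ge0$. Then there are a problem (1) and starting weights for which the sequence $u^k$ in (3) is $P$-periodic and nonconstant. No residual vanishes, and each step permutes the residuals within each of the two terms of (1).*

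**Proof:** Choose finitely many orbits $O_h$ whose vectors $D_h$ generate $\mathbb R^{P-1}$ as a cone. Include the orbit of the $p$-rule with $a_k\equiv1$ and $t=(-1,1,\dots,1)$. Since $-\sum_hD_h$ belongs to the cone, there are $\mu_h>0$ with $\sum_h\mu_hD_h=0$.

For $\nu$ near $\mu$ and large $N$, rescale $O_h$ so that its vector is $N\nu_hD_h$. All $|x_k|$ then tend to infinity with $N$. Keep the weights $w_k$, replace $x_k$ by $\operatorname{sign}(x_k)\sqrt{x_k^2-\beta}$, and recompute $y_k=w_kx_k$. For the $q$-rule, use $\gamma$ in place of $\beta$. The new sequences obey the weight updates in (3) exactly. The sum of their vectors $D$ is

$$N\Big(\sum_h\nu_hD_h+\varepsilon_N(\nu)\Big),$$

where $\varepsilon_N$ is continuous and tends to zero uniformly near $\mu$.

Let $T$ be a linear right inverse of $\nu\mapsto\sum_h\nu_hD_h$. For large $N$, Brouwer's theorem gives a fixed point of $\xi\mapsto-\varepsilon_N(\mu+T\xi)$ in a small ball. With $\nu=\mu+T\xi$, the displayed sum is zero. Thus the modified sequences satisfy $\sum_hR_h(j)=C$ for all $j$, with a constant $C>0$.

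Create one row for each pair $(h,i)$ with $i\in\mathbb Z_P$. Let $X^k$, $Y^k$ and $W^k$ have the entries $x^{(h)}_{i+k}$, $y^{(h)}_{i+k}$ and $w^{(h)}_{i+k}$ in that row. Then

$$\langle Y^k,X^l\rangle=\sum_hR_h(l-k)=C\qquad\text{for all }k,l .$$

Take $V=\operatorname{span}\{X^k\}$ as the space of unknowns. On $V$, all the functionals $\langle Y^k,\cdot\rangle$ coincide.

Put $\eta=|1|_\gamma^{q-2}$. Let $\Psi u$ consist of the coordinates of $u$ that belong to orbits of the $p$-rule. Let $Au$ consist of the other coordinates, followed by $\langle Y^0,u\rangle/\eta$. Put $f=(0,\dots,0,1+C/\eta)$. The kernel condition in (1) holds.

At $u=X^k$ the last residual is $-1$, so the weight $\eta$ on that row stays fixed. With weights $(W^k,\eta)$, condition (2) at $u=X^k$ reads

$$\langle Y^k,v\rangle-\langle Y^0,v\rangle=0\qquad(v\in V),$$

which is true. Hence the starting weights $(W^0,\eta)$ give $u^k=X^k$ for all $k$. The orbit included at the beginning ensures that $X^0\ne X^1$. □

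It remains to show that the hypothesis of Lemma 3.2 always holds. We first show that two levels can be joined with controlled energy.

**Lemma 3.3** *There is a constant $C_0$, depending only on the exponents and the rules, with the following property. If $N\ge2$, $N^{-1}\le a/a'\le N$ and $n\ge C_0\log N$, then either rule has a path of exactly $n$ steps from level $a$ to level $a'$ with energy at most $C_0(a')^r$.*

**Proof:** By scaling, assume $a'=1$. Choose $\kappa>1$ with $g(1/2)\le1/\kappa$ and $g(2)\ge\kappa$.

While the level exceeds 1, take $t=N^{-2}$. By (5), such a step multiplies the level by a factor in $[N^{-2\rho},1/\kappa]$. Its energy is at most $N^{-2}$. After $O(\log N)$ steps, with total energy $O(1)$, the level lies in $[N^{-2\rho},1]$.

A step with $t\in[1/2,2]$ can multiply the level by any prescribed factor in $[1/\kappa,\kappa]$. Use such steps to travel to the level $n^{-1/r}$, wait there with $t=1$, and then climb to 1. On each of the two legs, use the factor $\kappa$ or $1/\kappa$ at all steps but the last. The energy of each leg is bounded by a geometric series, and the energy of waiting is at most $n\cdot n^{-1}=1$.

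There are $O(\log N+\log n)$ steps other than waiting. This is at most $n$ if $C_0$ is large enough. □

For the next two lemmas we assume, toward a contradiction, that

$$\mathcal C_P\ne\mathbb R^{P-1}\qquad\text{for every }P\ge2. \tag{8}$$

Each cone then lies in a closed half-space through the origin. Thus there is a nonzero real sequence $c=c^{(P)}$ on $\mathbb Z_P$ such that $\sum_jc_j=0$, and $\sum_jc_jR(j)\ge0$ for all $P$-orbits of both rules.

Fix $S\subset\mathbb Z_P$ and average this inequality over the signs of $t_k$, $k\notin S$. For the $p$-rule we get

$$\sum_{k,l\in S}c_{l-k}\frac{b_l}{b_k}e_ke_l+c_0\sum_{k\notin S}e_k^2\ \ge0. \tag{9}$$

Because (4) exchanges $x$ and $y$, **the $q$-rule satisfies (9) with $c_j$ replaced by $c_{-j}$.** This reflection is the source of the obstruction.

Taking $S=\emptyset$ shows that $c_0\ge0$. Taking $S=\{0,j\}$ and both signs of $e_j$ gives

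$$\big|c_jB+c_{-j}B^{-1}\big|\le c_0\,\frac{\sum_ke_k^2}{|e_0e_j|},\qquad B=\frac{b_j}{b_0}. \tag{10}$$

**Lemma 3.4** *Assume (8). There is an absolutely summable real sequence $(c_j)_{j\in\mathbb Z}$, with $c_0=1$ and $\sum_jc_j=0$, that has the following property. For every path $(a_k,t_k)_{k=0}^n$ of the $p$-rule with $a_0=1$, and every $S\subset\{0,\dots,n\}$,*

$$\sum_{k,l\in S}c_{l-k}\frac{b_l}{b_k}e_ke_l+\sum_{k\notin S}e_k^2+C_0\ \ge0. \tag{11}$$

*The same holds for the $q$-rule with $c_j$ replaced by $c_{-j}$.*

**Proof:** We claim that, for all large odd $P$,

$$|c^{(P)}_{\pm j}|\le C\,c_0^{(P)}j^{-2}\qquad(1\le j<P/2), \tag{12}$$

with $C$ independent of $P$ and $j$.

Consider either rule. For $j$ larger than a fixed $j_0$, put $T=j^{2r/(2-r)}$ and build a $P$-orbit as follows.

1. Start with $a_0=1$ and $t_0=T$, so that $1\le a_1\le T^\rho$.
2. Travel to $a_j=T^{2/r}$ in $j-1$ steps.
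3. Take $t_j=1$.
4. Return to level 1 in the remaining $P-j-1\ge j$ steps.

Lemma 3.3 applies to both journeys with $N=T^{\rho+2/r}$ if $j_0$ is large, because $\log N=O(\log j)$. This orbit has $e_0=e_j=T$, energy at most $(2+2C_0)T^2$, and $B=j^2$.

For $j\le j_0$, take $a_0=1$ and $t_0=\dots=t_j=2$, and close the path by Lemma 3.3. This is possible for all large $P$. The energy is bounded, and $B>1$ does not depend on $P$.

In all cases, (10) for the two rules gives

$$|c_jB+c_{-j}B^{-1}|\le Cc_0,\qquad|c_{-j}B'+c_j(B')^{-1}|\le Cc_0,$$

where $B-B^{-1}$ and $B'-(B')^{-1}$ are at least a fixed positive multiple of $j^2$. Use the first inequality if $|c_j|\ge|c_{-j}|$, and the second otherwise. This proves (12).

Since $c^{(P)}\neq0$, (12) shows that $c_0^{(P)}>0$. Normalize it to 1. Choose a subsequence of odd $P$ along which every $c_j^{(P)}$ converges. By (12) and dominated convergence, the limit is absolutely summable and has sum zero.

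Finally, for all large $P$, Lemma 3.3 closes a given path with $a_0=1$ into a $P$-orbit, with additional energy at most $C_0$. Passing to the limit in (9) gives (11). □

**Lemma 3.5** *Assume (8), and let $c$ be the sequence of Lemma 3.4. For the $p$-rule, put $\Gamma=(\sup g)^{1-r/2}\in(1,\infty]$.*

*(a) If $\Gamma<\infty$, then $c_j=O(\Gamma^{-j})$ as $j\to+\infty$, and*

$$\sum_{k,l=0}^nc_{l-k}\Gamma^{l-k}\xi_k\xi_l\ge0\qquad\text{for all }n\text{ and all }\xi\in\mathbb R^{n+1}. \tag{13}$$

*(b) If $\Gamma=\infty$, then $c_j=0$ for all $j\ge1$.*

*The same statements hold for the $q$-rule with $c_j$ replaced by $c_{-j}$.*

**Proof:** (a) By continuity, we may assume that all $\xi_k\ne0$. Start at $a_0=1$ and choose the $t_k$ successively so that $e_k=T\xi_k$. The levels are at most $(\sup g)^n$. Hence $|t_k|\to\infty$ and $b_k\to\Gamma^k$ as $T\to\infty$. Divide (11), with $S=\{0,\dots,n\}$, by $T^2$ to obtain (13).

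Vectors supported on $\{0,j\}$ now give $|c_j\Gamma^j+c_{-j}\Gamma^{-j}|\le2$. Since $c$ is bounded, the decay follows.

(b) We first use (8) with $P=2$ to show that

$$t>1\ \text{ and }\ g(t)g(t')=1\quad\Longrightarrow\quad t'\le t/g(t). \tag{14}$$

Here $c^{(2)}$ is a positive multiple of $(1,-1)$, so every 2-orbit satisfies $(z_0-z_1)(\zeta_0-\zeta_1)\ge0$. Apply this to the orbit with steps $(1,t)$ and $(M,t')$, where $M=g(t)$. By (5), $t>M^{1/\rho}$ and $t'<M^{-1/\rho}$. Since $r-1\le2/\rho$,

$$\zeta_1=M^{r-1}t'<M^{1/\rho}<t=\zeta_0 .$$

Therefore $Mt'=z_1\le z_0=t$, which is (14).

Now fix $j\ge1$. Take $a_0=1$ and $t_0=T\to\infty$, so that $a_1=G:=g(T)\to\infty$. We continue the path so that $|e_k|\le T$ for $0<k<j$, while $a_j\to\infty$.

- If $j=1$, there is nothing to do.
- If $g(0+)>0$, take $t_1,\dots,t_{j-1}$ sufficiently small. Then $a_j\ge G\,g(0+)^{j-1}$.
- If $g(0+)=0$ and $j\ge2$, put $H=\min\{G^{1-r/2},T\}$, so that $1<H<G$. Choose $t\in(1,T]$ with $g(t)=G/H$, and $t_1\in(0,1)$ with $g(t_1)=H/G$. By (14), $t_1\le TH/G$, so $e_1=G^{r/2}t_1\le T$. Now $a_2=H$. Take $t_k=1$ for $2\le k<j$. Then $e_k=H^{r/2}\le T$ and $a_j=H\to\infty$.

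Choose $t_j$ so that $e_j=\pm T$. Inequality (11) with $S=\{0,j\}$ gives

$$|c_jb_j+c_{-j}b_j^{-1}|\le j+1+C_0T^{-2}.$$

Since $b_j\to\infty$, we have $c_j=0$. The proof for the $q$-rule is identical. □

We can now prove the main theorem.

**Theorem 3.6** *Let $0<p<2<q<\infty$ and $\beta,\gamma\ge0$, and let $U_p,U_q$ be admissible rules. Then there are a problem (1) and positive starting weights for which the iterates $u^k$ of (3) are periodic and nonconstant, and no residual vanishes. If $p>1$, none of the iterates minimizes*

$$\Phi_{\beta,\gamma}(u)=\frac1p\sum_i|\Psi_iu|_\beta^p+\frac1q\sum_i|A_iu-f_i|_\gamma^q .$$

**Proof:** Assume (8). Let $c$ be given by Lemma 3.4, and let $\Gamma_p,\Gamma_q$ be the numbers in Lemma 3.5 for the two rules. By that lemma,

$$F(\omega)=\sum_{j\in\mathbb Z}c_j\omega^j$$

is holomorphic in the annulus $\Gamma_q^{-1}<|\omega|<\Gamma_p$. This annulus contains the unit circle, and $F(1)=0$. If both $\Gamma_p$ and $\Gamma_q$ are infinite, then $F\equiv1$, which is already a contradiction.

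Otherwise, consider the Fejér means

$$F_n(\omega)=\sum_{|j|\le n}\Big(1-\frac{|j|}{n+1}\Big)c_j\omega^j .$$

If $\Gamma_p<\infty$, add (13) for $\xi_k=\cos k\theta$ and for $\xi_k=\sin k\theta$. This gives $\operatorname{Re}F_n\ge0$ on $|\omega|=\Gamma_p$. If $\Gamma_p=\infty$, then $F_n$ is holomorphic at infinity. Likewise, either $\operatorname{Re}F_n\ge0$ on $|\omega|=\Gamma_q^{-1}$, or $F_n$ is holomorphic at zero.

The minimum principle gives $\operatorname{Re}F_n\ge0$ throughout the annulus. Letting $n\to\infty$, we get $\operatorname{Re}F\ge0$. This harmonic function vanishes at the interior point 1, so it vanishes identically. But its mean over the unit circle is $c_0=1$.

Thus (8) is false, and Lemma 3.2 supplies the cycle. The function $\Phi_{\beta,\gamma}$ is constant on this cycle, because the residuals are only permuted. If $p>1$, it is strictly convex, so a value taken at two distinct points is not its minimum. □

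Theorems 3.1 and 3.6 together give the following.

**Corollary 3.7** *Let $1<p,q<\infty$ and $\beta=\gamma=0$. There exist admissible rules for which (3) converges to the minimizer of every problem (1), from all positive starting weights, if and only if $(p-2)(q-2)\ge0$.*

**Remarks**

(a) For the HQA with exponents below 2, the descent inequality summed over a period gives $\sum_ky_k(x_k-x_{k-1})\ge0$. This corresponds to $F(\omega)=1-\omega^{-1}$, whose real part is nonnegative for $|\omega|\ge1$. Its zero lies on the boundary of that region, so no contradiction arises. Exponents on both sides of 2 put the zero in the interior.

(b) For $p<2<q$, Theorem 3.6 also rules out a merit function that, on every problem, decreases strictly at each nonstationary step of (3).

## 4 Two Algorithms for 1 < p < 2 < q

Throughout this section, $\beta=\gamma=0$.

### 4.1 The Primal-Dual Rule and an Explicit Cycle

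The most natural extension of the HQA uses the primal rule on $\Psi$ and the dual rule on $A$:

$$U_p(w,x)=x^{p-2},\qquad U_q(w,x)=(wx)^{(q-2)/(q-1)}. \tag{15}$$

In the normal form, both rules read $a^{k+1}=|z^k|$. A local analysis does not detect the obstruction.

**Proposition 4.1** *Let $1<p<2<q$, and suppose that no entry of $x^*$ is zero. For starting weights near $w^*$, the iteration with the rules (15) converges r-linearly, with rate at most*

$$\Lambda=\max\Big\{2-p,\ \frac{q-2}{q-1}\Big\}<1 .$$

**Proof:** The map $\log a\mapsto\log|z|$ is smooth near its fixed point $\log|z^*|$. Suppose that its derivative there sends $\alpha$ to $\alpha'$. The corresponding variations are

$$\delta z_i=z_i^*\alpha_i',\qquad \delta\zeta_i=\zeta_i^*\big(\alpha_i'-(2-r_i)\alpha_i\big).$$

Since $\delta x\in\operatorname{range}K$ and $\delta y\in\ker K^\top$, we have

$$0=\sum_i\delta z_i\,\delta\zeta_i=\sum_i|z_i^*|^{r_i}\alpha_i'\big(\alpha_i'-(2-r_i)\alpha_i\big).$$

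By the Cauchy–Schwarz inequality, $\|\alpha'\|\le\Lambda\|\alpha\|$ in the Euclidean norm with weights $|z_i^*|^{r_i}$. This gives local convergence of the weights at rate at most $\Lambda$, and Lemma 2.2 transfers it to $u^k$. □

**Example.** Take $p=3/2$ and $q=3$, so that $r=3/2$ on all rows. The polynomial $4s^5-56s^4+2s^3+13s^2-2$ changes sign on $(13,14)$. Let $s$ be a root in that interval, and put

$$(z_0,z_1,z_2)=(1,\ s^2,\ 4s^2),\qquad(\zeta_0,\zeta_1,\zeta_2)=\Big(\frac1{2s},\ s^2,\ 4s\Big).$$

Then $\zeta_k=z_k/\sqrt{z_{k-1}}$, with indices modulo 3. The equation for $s$ says precisely that

$$\Big(\sum_kz_k\Big)\Big(\sum_k\zeta_k\Big)=3\sum_kz_k\zeta_k. \tag{16}$$

With $C=2\sum_kz_k\zeta_k$, define

$$\Psi=\begin{pmatrix}z_0&z_1&z_2\\z_1&z_2&z_0\\z_2&z_0&z_1\end{pmatrix},\qquad A=\begin{pmatrix}\zeta_0&\zeta_1&\zeta_2\\\zeta_1&\zeta_2&\zeta_0\\\zeta_2&\zeta_0&\zeta_1\\C&C&C\end{pmatrix},\qquad f=\begin{pmatrix}0\\0\\0\\C+1\end{pmatrix}.$$

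For $i=0,1,2$, start with the weight $z_{i-1}^{-1/2}$ on row $i$ of $\Psi$ and the weight $z_{i-1}^{1/2}$ on row $i$ of $A$. Give the last row weight 1. By (16),

$$\sum_i\big(\zeta_{i+k}z_{i+l}+z_{i+k}\zeta_{i+l}\big)=C\qquad\text{for all }k,l .$$

These are the normal equations (2) at the $k$-th unit vector. Hence the rules (15) run through the three unit vectors forever.

By symmetry, the minimizer is a multiple of $(1,1,1)$. The optimality condition shows that this multiple and the last residual are both nonzero. Proposition 4.1 therefore gives local convergence, with rate at most $1/2$, on the same problem.

### 4.2 A Convergent Algorithm with a Shared Step Size

The obstruction disappears if the rows share one number at each iteration. The following algorithm is a mirror descent-ascent step [10] on the weights. Its step size is limited by the largest $t_i^2$, as is customary in multiplicative weight methods.

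**Algorithm 1.**

(1) Choose levels $a^0>0$. Put $\bar\nu=\frac12\max\{1,\frac{2-p}{p-1},q-2\}$ and $\bar\tau=1/(16\bar\nu)$.

(2) For $k=0,1,\dots$:

- (a) Form $w^k$ from $a^k$ by (4). Compute $u^k=u(w^k)$ and $t_i^k=z_i^k/a_i^k$.
- (b) Put $\tau_k=\bar\tau/\max\{1,\max_i(t_i^k)^2\}$.
- (c) Put $a_i^{k+1}=a_i^k\big(1-\tau_k+\tau_k(t_i^k)^2\big)^{1/(2r_i-2)}$.

**Theorem 4.2** *Let $1<p<2<q<\infty$. For every problem (1) with $m$ rows and every $a^0>0$, Algorithm 1 satisfies*

$$\|u^k-u^*\|\le C\exp\Big(-\frac{\bar\tau k}{24m}\Big),$$

*where $C$ depends on the problem and on $a^0$.*

**Proof:** We omit the row and iteration indices where possible. Put

$$\sigma=a^{2r-2},\qquad\nu=\frac{2-r}{2r-2}\le\bar\nu,\qquad h=\sigma^\nu,\qquad\sigma^*=(\zeta^*)^2,\qquad h^*=(\sigma^*)^\nu .$$

Then $z=h\zeta$ and $z^*=h^*\zeta^*$, and the update is $\sigma^+=\sigma+\tau(\zeta^2-\sigma)$. Define

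$$V=\sum\int_{\sigma^*}^{\sigma}(s^\nu-h^*)\,ds,\qquad E=\sum\big[(h-h^*)(\sigma-\sigma^*)+h(\zeta-\zeta^*)^2\big].$$

Clearly $0\le V\le E$. The identity $\langle x-x^*,y-y^*\rangle=0$ can be written as

$$\sum\big[(h-h^*)(\zeta^2-\sigma^*)+(h+h^*)(\zeta-\zeta^*)^2\big]=0 .$$

Hence the first-order change of $V$ is $\tau\sum(h-h^*)(\zeta^2-\sigma)\le-\tau E$.

Since $|\sigma^+/\sigma-1|\le\bar\tau$, we have $s^{\nu-1}\le2\sigma^{\nu-1}$ for $s$ between $\sigma$ and $\sigma^+$. The Taylor remainder of a row is therefore at most

$$\nu h\sigma\tau^2(t^2-1)^2\le4\tau\bar\tau\nu h\big(|\zeta|-\sqrt\sigma\big)^2\le8\tau\bar\tau\,\nu h\Big[(\zeta-\zeta^*)^2+\big(\sqrt\sigma-\sqrt{\sigma^*}\big)^2\Big].$$

For $s\ge0$ we have $(1+s)|1-s^{2\nu}|\ge\min\{1,2\nu\}|1-s|$. This is immediate if $2\nu\ge1$, and follows from the mean value theorem otherwise. With $s=\sqrt{\sigma^*/\sigma}$ it gives

$$\nu h\big(\sqrt\sigma-\sqrt{\sigma^*}\big)^2\le\bar\nu\,(h-h^*)(\sigma-\sigma^*).$$

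The remainders thus add up to at most $8\tau\bar\tau\bar\nu E=\tau E/2$. Consequently,

$$V_{k+1}\le(1-\tau_k/2)V_k. \tag{17}$$

In particular, $\sigma^k$ is bounded above.

It remains to bound the sum of the step sizes from below. We have $1-\tau+\tau t^2\ge(1-\tau)(1+\tau t^2)$ and $\log(1-\tau)\ge-2\tau$. At each step, either $\tau_k=\bar\tau$, or $\tau_k(t_i^k)^2=\bar\tau$ for some row. In both cases,

$$\sum_i\log\frac{\sigma_i^{k+1}}{\sigma_i^k}\ge\frac{\bar\tau}2-3m\tau_k .$$

Summing gives $\sum_{j<k}\tau_j\ge\bar\tau k/(6m)-C$. By (17), $V_k\le Ce^{-\bar\tau k/(12m)}$.

On a row with $\sigma^*>0$, the integral in $V$ is at least a positive multiple of $(\sigma-\sigma^*)^2$ on bounded sets. The weights of these rows therefore converge with error $O(e^{-\bar\tau k/(24m)})$. Lemma 2.2 finishes the proof. □

## 5 Conclusion

For the unsmoothed problem with $1<p,q<\infty$, admissible reweighting can be made globally convergent exactly when the exponents do not lie on opposite sides of 2. In the mixed case, every admissible pair of rules cycles on some problem, whatever fixed damping, clipping or smoothing it uses. For $1<p<2<q$, one shared adaptive step size is enough to recover linear convergence.

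The matrices and the starting weights in Theorem 3.6 are produced by the proof. We have not shown that the cycles attract nearby starts, or that they occur for gradient and blurring matrices. The theorem also does not cover line searches, relaxation of $u$ itself, rules that change with the iteration number, or methods that shift the least squares targets, such as augmented Lagrangian methods.

## References

[1] D. Adil, R. Peng, and S. Sachdeva, "Fast, provably convergent IRLS algorithm for p-norm linear regression," arXiv:1907.07167, 2019.

[2] A. Kh. Balci, L. Diening, and J. Storn, "Relaxed Kačanov scheme for the p-Laplacian with large exponent," *SIAM J. Numer. Anal.*, 61, 2023.

[3] R. H. Chan and H.-X. Liang, "Half-quadratic algorithm for ℓ_p-ℓ_q problems with applications to TV-ℓ_1 image restoration and compressive sensing," *Lecture Notes in Computer Science*, 8293, 2014.

[4] T. F. Chan and P. Mulet, "On the convergence of the lagged diffusivity fixed point method in total variation image restoration," *SIAM J. Numer. Anal.*, 36, pp. 354–367, 1999.

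[5] C. Clason, "L^∞ fitting for inverse problems with uniform noise," *Inverse Problems*, 28, 2012.

[6] L. Diening, M. Fornasier, R. Tomasi, and M. Wank, "A relaxed Kačanov iteration for the p-Poisson problem," *Numer. Math.*, 145, pp. 1–34, 2020.

[7] A. Ene, T. D. Nguyen, and A. Vladu, "Improved ℓ_p regression via iteratively reweighted least squares," arXiv:2510.01729, 2025.

[8] B. Goujaud, A. Taylor, and A. Dieuleveut, "Provable non-accelerations of the heavy-ball method," arXiv:2307.11291, 2023.

[9] P. Heid and T. P. Wihler, "A modified Kačanov iteration scheme with application to quasilinear diffusion models," *ESAIM Math. Model. Numer. Anal.*, 56, 2022.

[10] A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[11] M. R. Osborne, *Finite Algorithms in Optimization and Data Analysis*, Wiley, 1985.

[12] J. R. Rice and K. H. Usow, "The Lawson algorithm and extensions," *Math. Comp.*, 22, pp. 118–127, 1968.

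[13] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, 112, pp. 189–193, 1989.

[14] J. Storn, "The dual IRLS scheme for (hyper-)graph p-Laplacians and ℓ^p regression with large exponents," arXiv:2603.26061, 2026.

[15] D. Straszak and N. K. Vishnoi, "IRLS and slime mold: Equivalence and convergence," arXiv:1601.02712, 2016.

[16] M. J. Todd, "A Dantzig-Wolfe-like variant of Karmarkar's interior-point linear programming algorithm," *Oper. Res.*, 38, pp. 1006–1018, 1990.

[17] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, 6, pp. 89–108, 1968.
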